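# Sharp consistency conditions for information criteria for extremal directions in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butsch and Fasen-Hartmann (2026) studied the consistency of five information criteria for the number of extremal directions. They assume that every extremal direction receives a positive fraction of the extreme observations, that the counts of all other directions stay bounded, and that the number of candidate models is of smaller order than the square root of the number of observed directions. For the AIC and the MSEIC we remove all three assumptions. Whenever the observed directions outnumber the extremal ones by a diverging factor, these criteria are consistent if and only if, with probability tending to one, every extremal direction is observed at least three times and every other direction at most twice. We also determine their asymptotic success probability. For the QAIC and both Bayesian criteria we obtain sharp thresholds over the full candidate range under mild growth conditions. In a signal-plus-noise model the results give explicit phase transitions in the dimension and in the number of extremes.

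## 1. Introduction

An extreme observation of a large random vector often involves only a few components, and a basic statistical task is to find the groups of components that can be large together. Methods for this task include those of Goix, Sabourin and Clémençon (2017) and Simpson, Wadsworth and Tawn (2020). We work with the approach of Meyer and Wintenberger (2021).

Let $\pi$ be the Euclidean projection onto the unit simplex, and let $C_\beta$ be the set of points of the simplex with support $\beta$. If a random vector $X^{(n)}$ in $\mathbb R_+^{d_n}$ is *sparse regularly varying*, then the law of $\pi(X^{(n)}/t)$ given $\|X^{(n)}\|>t$ converges as $t\to\infty$. The set $\beta$ is an *extremal direction* if the limit law charges $C_\beta$. We write $\mathcal S$ for the set of extremal directions and put $s^*=|\mathcal S|$.

Projecting the $k_n$ largest of $n$ observations gives $\hat s_n$ different directions, with counts $T_1\ge\dots\ge T_{\hat s_n}\ge1$. Observed directions outside $\mathcal S$ are called *bias directions*. To discard them, Meyer and Wintenberger (2023) proposed an AIC. Butsch and Fasen-Hartmann (2025a) added the criteria BICU, BICL, QAIC and MSEIC and analysed all five in fixed dimension.

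The closest earlier work is Butsch and Fasen-Hartmann (2026), henceforth BFH. It treats $d_n\to\infty$, guided by results for spiked covariance models (Bai, Choi and Fujikoshi, 2018; Butsch and Fasen-Hartmann, 2025b), under the following assumption.

**Assumption T** (BFH). *The set $\mathcal S$ is fixed, its elements have the $s^*$ largest counts, and, in probability,*

- (T1) $\hat s_n\to\infty$ and $\hat s_n/k_n\to c\in[0,1)$;
- (T2) $T_j/k_n$ has a limit in $(0,1)$ for $j\le s^*$;
- (T3) $\hat s_n^{-1}\sum_{j>s^*}T_j\to\mu<\infty$;
- (T4) $T_{s^*+1}\to q\mu<\infty$;
- (T5) the number $q_n$ of candidate models satisfies $q_n/\sqrt{\hat s_n}\to0$.

BFH show that BICU and BICL are then consistent. The AIC is consistent if and only if $q(1-\log q)-1+1/\mu>0$, and the QAIC if and only if $\log q-q+2>0$. For the MSEIC they show that $(q-1)^2\mu<2$ is sufficient, and they conjecture that it is necessary under additional moment assumptions.

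We improve these theorems as follows, allowing $\mathcal S$ to depend on $n$.

1. For the AIC and the MSEIC we give a necessary and sufficient condition for consistency, and a formula for the success probability, assuming only $\hat s_n/s^*\to\infty$. All models may be candidates.
2. The same holds for the QAIC if the mean bias count is at most $\kappa\log\hat s_n$ with $\kappa<\kappa_*=0.684\ldots$, and this constant is optimal. Without any bound on the mean, we find the sharp threshold for $q_n=o_{\mathbb P}(\hat s_n)$.
3. For BICU and BICL we find the sharp thresholds. Under (T1)–(T3), they tolerate bias counts up to $\log k_n/\log\log k_n$ and half of this, respectively.
4. The MSEIC conjecture holds with no additional assumption. On the other hand, BFH suspected in their Remark 2.2(e) that the fixed-dimensional results carry over when the bias counts diverge. This is false in general.

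BFH treat the counts as a given sequence, whereas we use their conditional multinomial law. It forces a dichotomy: either almost all bias directions are observed once, or the largest bias count lies far above the mean. The probabilistic tools, namely negative association and Poissonization, are classical in occupancy theory; see Joag-Dev and Proschan (1983) and Gnedin, Hansen and Pitman (2007).

### Example

Append $d$ independent exponential coordinates to a Pareto($\alpha$) signal with finitely many directions. In the range of dimensions covered by Section 4, the AIC, QAIC and MSEIC are consistent exactly when
$$k_n=o\big(n^{1/(1+\alpha)}\big)\qquad\text{and}\qquad d=o\big(n^{1/\alpha}\big).$$
If $k_n\ge n^{x}$ with $x>1/(1+\alpha)$, all five criteria fail with probability tending to one.

### Structure of the paper

Section 2 contains the assumptions and two results on multinomial counts. The information criteria are treated in Section 3 and the signal-plus-noise model in Section 4. Section 5 concludes, and the proofs are in the appendix.

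### Notation

The norm $\|\cdot\|$ is the $L_1$-norm, and "whp" means with probability tending to one. For events we write $A_n\preceq B_n$ if $\mathbb P(A_n\setminus B_n)\to0$, and $A_n\simeq B_n$ if also $B_n\preceq A_n$. For $x,a>0$ let
$$K(x,a)=x\log\frac xa-x+a,\qquad J(x,a)=\frac xa-1-\log\frac xa,\qquad \chi(x,a)=\frac{(x-a)^2}{a}.$$
Finally, $x_*=3.146\ldots$ is the root of $J(x,1)=1$ in $(1,\infty)$, and $\kappa_*=1/K(x_*,1)=0.684\ldots$.

## 2. Preliminaries

Let $X_1^{(n)},\dots,X_n^{(n)}$ be i.i.d. copies of $X^{(n)}\ne0$, and let $k_n\to\infty$ with $k_n/n\to0$. Order the observations by their norm, breaking ties with independent uniform variables. Let $U_n$ be the $(k_n+1)$-th largest norm. The count $T(\beta)$ is the number of the $k_n$ largest observations with $\pi(X_i^{(n)}/U_n)\in C_\beta$.

Let $\mathcal F_n$ be generated by $U_n$ and its tie-breaking variable. Given $\mathcal F_n$, the $k_n$ largest observations, listed in their original order, are i.i.d. Hence the counts are conditionally multinomial. We call $\lambda_n(\beta)=\mathbb E[T(\beta)\mid\mathcal F_n]$ the *intensity* of $\beta$.

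Let $N_n$ be the number of bias directions, and put
$$L_n=\min_{\beta\in\mathcal S}T(\beta),\qquad M_n=\max_{\beta\notin\mathcal S}T(\beta),\qquad \mu_n=\frac1{N_n}\sum_{\beta\notin\mathcal S}T(\beta).$$
A criterion IC selects the extremal directions on the event
$$\mathcal C_n^{\rm IC}=\{L_n\ge M_n\}\cap\{{\rm IC}(s^*)<{\rm IC}(s)\text{ for all }0\le s<q_n,\ s\ne s^*\}.$$
We call IC *consistent* if $\mathbb P(\mathcal C_n^{\rm IC})\to1$.

**Assumption H.** *The set $\mathcal S$ may depend on $n$, and*

- (H1) $\hat s_n/s^*\to\infty$ in probability;
- (H2) $s^*+2\le q_n\le\hat s_n$ whp.

**Remark 2.1.** For fixed $s^*$, (H1) is the first half of (T1). Condition (H2) only ensures that $s^*$ and $s^*+1$ are candidates, and it allows the full range $q_n=\hat s_n$. We admit the candidate $s=0$ to avoid treating $s^*=1$ separately. This changes nothing if $s^*\ge2$ or if Assumption T holds. Since BFH assume $L_n\ge M_n$, our notion of consistency agrees with theirs in their setting.

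The next theorem is the dichotomy announced above. For equiprobable cells the maximal count is well understood (Kolchin, Sevast'yanov and Chistyakov, 1978). Here the cell probabilities are arbitrary.

**Theorem 2.2.** *Suppose $N_n\to\infty$ in probability, and let $\varepsilon\in(0,1)$. Let $N_n'$ be the number of bias directions with count at least $M_n-4\sqrt{M_n}$. Then*

(a) $\mathbb P\big(\mu_n>1+\varepsilon,\ K(M_n,\mu_n)<(1-\varepsilon)\log N_n\big)\to0$;

(b) $\mathbb P\big(\mu_n>1+\varepsilon,\ M_n\le3\mu_n,\ N_n'\ge N_n/6\big)\to0$.

Three of the criteria will be described by the events
$$\mathcal A_n(h)=\{M_n\le h<L_n\},\qquad h\in\{2,3\}.$$
Their probabilities follow from a Poisson approximation of the kind used for birthday problems (cf. Camarri and Pitman, 2000). With $F_h(\lambda)=e^{-\lambda}\sum_{i=0}^h\lambda^i/i!$, set
$$\Pi_n(h)=\prod_{\beta\notin\mathcal S}F_h(\lambda_n(\beta))\prod_{\beta\in\mathcal S}\big(1-F_h(\lambda_n(\beta))\big).$$

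**Lemma 2.3.** *We have $\mathbb P(\mathcal A_n(h))=\mathbb E\,\Pi_n(h)+O(k_n^{-1/3}\log k_n)$. This probability tends to one if and only if*
$$\sum_{\beta\notin\mathcal S}\lambda_n(\beta)^{h+1}+\sum_{\beta\in\mathcal S}(1+\lambda_n(\beta))^he^{-\lambda_n(\beta)}\overset{\mathbb P}{\longrightarrow}0.\tag{P$_h$}$$

## 3. Information criteria

For $0\le s<\hat s_n$ and $B\in\{K,J,\chi\}$ define
$$m_s=\frac1{\hat s_n-s}\sum_{j>s}T_j,\qquad D_B(s)=\sum_{j>s}B(T_j,m_s).$$
We state the criteria of BFH in this notation, omitting summands that do not depend on $s$.

### 3.1. Bayesian information criterion

The two Bayesian criteria are
$$\begin{aligned}{\rm BICU}(s)&=2D_K(s)+2s\log k_n+s\log\frac{\hat s_n}{2\pi(\hat s_n-s)},\\ {\rm BICL}(s)&=2D_K(s)+s\log k_n+s\log\frac{k_n}{2\pi T_1}.\end{aligned}$$
Put $\ell_n=\log k_n$ for BICU and $\ell_n=\log(k_n/\sqrt{T_1})$ for BICL. In both cases $\frac12\log k_n\le\ell_n\le\log k_n$. For $|\varepsilon|<1$ let
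$$\mathcal B_n(\varepsilon)=\{L_n\ge M_n,\ K(M_n,\mu_n)\le(1-\varepsilon)\ell_n,\ K(L_n,\mu_n)\ge(1+\varepsilon)\ell_n\}.$$
We use two growth conditions:

- (B1) $\min(\mu_n/\log k_n,\ q_n/\hat s_n)\to0$ in probability;
- (B2) whp, $\hat s_n\ge s^*\log k_n$ or $L_n\ge2\mu_n+3\log k_n$.

Both hold for every $q_n$ under Assumption T, even with (T4) and (T5) deleted. They also hold whenever $\hat s_n/k_n\to c>0$ and $s^*=o(k_n/\log k_n)$.

**Theorem 3.1.** *Suppose Assumption H holds. Let BIC be BICU or BICL, and let $\varepsilon\in(0,1)$.*

(a) $\mathcal C_n^{\rm BIC}\preceq\mathcal B_n(-\varepsilon)$.

(b) *Under (B1) and (B2),* $\mathcal B_n(\varepsilon)\preceq\mathcal C_n^{\rm BIC}$.

(c) *Suppose $\mu_n=O_{\mathbb P}(1)$ and (B2), and put $\tau_n=\ell_n/\log\log k_n$. Then*
$$\{M_n\le(1-\varepsilon)\tau_n,\ L_n\ge(1+\varepsilon)\tau_n\}\preceq\mathcal C_n^{\rm BIC}\preceq\{M_n\le(1+\varepsilon)\tau_n,\ L_n\ge(1-\varepsilon)\tau_n\}.$$

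**Remark 3.2.**

(a) Any multinomial law can arise for the counts, up to an error $1/n$ in total variation. Take $X^{(n)}=R\mathbf 1_\beta/|\beta|$ with $R$ Pareto($\alpha$). Draw $\beta$ from the desired law if $R\le n^{2/\alpha}$, and from a fixed law on $\mathcal S$ otherwise.

(b) The limit $0$ in (B1) cannot be replaced by a positive constant. Take a fixed number of extremal directions with intensities of order $k_n$, and about $\sqrt{\log k_n}$ other directions. Give a fraction $\rho$ of the latter the intensity $x\sigma\log k_n$ and the rest the intensity $x'\sigma\log k_n$, where $0<x'<1<x$ and $\rho x+(1-\rho)x'=1$.

By Chebyshev's inequality all counts are uniformly equivalent to their intensities, so $\mu_n\sim\sigma\log k_n$. Selecting the first group lowers $D_K$ by
$$(1+o_{\mathbb P}(1))\,\sigma\log k_n\Big(K(x,1)+\frac{1-\rho}\rho K(x',1)\Big)$$
per direction. Choose $x$ slightly below the root of $\sigma K(x,1)=\lim\ell_n/\log k_n$. Then $\mathcal B_n(\varepsilon)$ holds whp for some $\varepsilon>0$, but the BIC fails if $q_n\ge2\rho\hat s_n$. Both $\sigma$ and $\rho$ can be arbitrarily small.

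### 3.2. Akaike information criterion

The remaining criteria are
$${\rm AIC}(s)=D_K(s)+s,\qquad {\rm QAIC}(s)=D_J(s)+s,\qquad {\rm MSEIC}(s)=D_\chi(s)+2s.$$
We begin with a finite-sample statement about all three.

**Proposition 3.3.** *Suppose at least 95% of the counts $T_1,\dots,T_{\hat s_n}$ equal $1$. Then on $\{0,\dots,\hat s_n-1\}$ the AIC and the MSEIC decrease strictly up to $s=|\{j:T_j\ge3\}|$ and increase strictly afterwards. The same holds for the QAIC with $s=|\{j:T_j\ge4\}|$.*

Theorem 2.2 shows that the AIC can succeed only in this situation, which leads to a complete characterization.

**Theorem 3.4.** *Suppose Assumption H holds. Then $\mathcal C_n^{\rm AIC}\simeq\mathcal A_n(2)$. In particular,*
$$\mathbb P(\mathcal C_n^{\rm AIC})=\mathbb E\,\Pi_n(2)+o(1),$$
*and the AIC is consistent if and only if* (P$_2$) *holds.*

**Remark 3.5.**

(a) For fixed $s^*$, (P$_2$) requires the extremal intensities to diverge, at an arbitrarily slow rate. Condition (T2) requires them to be of order $k_n$.

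(b) BFH report that in simulations the AIC and the MSEIC usually both return the number of directions observed more than once. For the criteria as defined, Proposition 3.3 confirms that they coincide and act as cut-off rules, but it puts the cut-off at three. The two descriptions agree only if no direction is observed exactly twice. We have not examined their implementation.

### 3.3. Quasi-Akaike information criterion

Unlike the AIC, the QAIC can also succeed when the bias counts are large and of similar size.

**Theorem 3.6.** *Suppose Assumption H holds.*

(a) *We have $\mathcal A_n(3)\preceq\mathcal C_n^{\rm QAIC}\preceq\{M_n<x_*\mu_n<L_n\}$.*

(b) *If $\mu_n\le\kappa\log\hat s_n$ whp for some $\kappa<\kappa_*$, then $\mathcal C_n^{\rm QAIC}\simeq\mathcal A_n(3)$. In this case $\mathbb P(\mathcal C_n^{\rm QAIC})=\mathbb E\,\Pi_n(3)+o(1)$, and the QAIC is consistent if and only if* (P$_3$) *holds.*

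(c) *If $q_n=o_{\mathbb P}(\hat s_n)$, then for every $\varepsilon>0$,*
$$\{M_n\le(x_*-\varepsilon)\mu_n,\ L_n\ge(x_*+\varepsilon)\mu_n\}\preceq\mathcal C_n^{\rm QAIC}.$$

**Remark 3.7.** The constant $\kappa_*$ is optimal. Take extremal intensities of order $k_n$, and $N=\lfloor\sqrt{k_n}\rfloor$ other directions with intensity $\kappa\log N$, where $\kappa>\kappa_*$. Then $\mu_n\sim\kappa\log\hat s_n$. Chernoff's bound gives
$$\mathbb P(M_n>x\kappa\log N)\le N^{1-\kappa K(x,1)}\to0$$
for some $x<x_*$. By (c), the QAIC with $q_n=o_{\mathbb P}(\hat s_n)$ is consistent, although $M_n\to\infty$.

The candidate range in (c) is also optimal. This follows from Remark 3.2(b) with $J$ in place of $K$ and $x$ slightly below $x_*$.

### 3.4. Mean squared error information criterion

**Theorem 3.8.** *Suppose Assumption H holds. Then $\mathcal C_n^{\rm MSEIC}\simeq\mathcal A_n(2)\simeq\mathcal C_n^{\rm AIC}$. In particular, the MSEIC is consistent if and only if* (P$_2$) *holds.*

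In the setting of BFH our theorems give the following.

**Corollary 3.9.** *Suppose Assumption T holds with (T4) and (T5) deleted, and let $q_n$ satisfy (H2).*

(a) *If (T4) holds, then $\mu=1$ and $q\in\mathbb N$. BICU and BICL are consistent. The AIC and the MSEIC are consistent if and only if $q\le2$, and the QAIC if and only if $q\le3$. In particular, the MSEIC is consistent if and only if $(q-1)^2\mu<2$.*

(b) *If $\mu>1$, then the success probabilities of the AIC, QAIC and MSEIC tend to zero. If also $c>0$, so does that of BICL.*

## 4. A signal-plus-noise model

Fix distinct nonempty sets $\beta_1,\dots,\beta_{s^*}\subseteq\{1,\dots,d_0\}$ and probabilities $p_1\ge\dots\ge p_{s^*}>0$ with sum one. With $d=d_n-d_0$, let
$$X^{(n)}=\big(R\,\mathbf 1_{\beta_I}/|\beta_I|,\ \xi_1,\dots,\xi_d\big),$$
where $R,I,\xi_1,\dots,\xi_d$ are independent, $\mathbb P(R>x)=x^{-\alpha}$ for $x\ge1$, and $\mathbb P(I=i)=p_i$.

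The noise is $\xi_j=g(E_j)$ with $E_j$ standard exponential. Here $g$ is strictly increasing and Lipschitz, with $g(0)=0$ and $g'(0)=\gamma>0$. This includes the exponential and half-normal noise used in the simulations of BFH. The extremal directions are $\beta_1,\dots,\beta_{s^*}$. Put
$$t_n=\Big(\frac n{k_n}\Big)^{1/\alpha},\qquad a_n=\frac{\alpha\gamma k_n}{t_n},\qquad b_n=\frac n{(t_n+d\,\mathbb E\xi_1)^\alpha}.$$

**Theorem 4.1.** *Suppose $(\log n)^2=o(d)$, $d\log n=o(t_n^2)$ and $t_n=o(k_nd)$. Then (H1) holds and $\mu_n\to1$ in probability. For every $q_n$ satisfying (H2) we have the following.*

(a) *With $h=2$ for the AIC and the MSEIC, and $h=3$ for the QAIC,*
$$\mathbb P(\mathcal C_n^{\rm IC})=\prod_{i=1}^{s^*}F_h(p_ia_n)\big(1-F_h(p_ib_n)\big)+o(1).$$
*These criteria are consistent if and only if $k_n=o(n^{1/(1+\alpha)})$ and $d=o(n^{1/\alpha})$.*

(b) *Let $\bar\tau_n=\log k_n/\log\log k_n$ for BICU and $\bar\tau_n=\log(k_n/\sqrt{1+b_n})/\log\log k_n$ for BICL. The BIC is consistent if*
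$$\limsup p_1a_n/\bar\tau_n<1<\liminf p_{s^*}b_n/\bar\tau_n.$$
*Its success probability tends to zero if $\liminf p_1a_n/\bar\tau_n>1$ or $\limsup p_{s^*}b_n/\bar\tau_n<1$.*

**Remark 4.2.**

(a) The quantity $p_ia_n$ is the asymptotic intensity of the direction consisting of $\beta_i$ and all noise coordinates. It is the analogue of the spurious direction $(1,\dots,1)$ that BFH noticed in their simulations.

(b) Suppose $a_n\to0$ and $d\,\mathbb E\xi_1/t_n\to z\in(0,\infty)$. The proof then shows that (T1)–(T4) hold with $q=\mu=1$ and $c=1-(1+z)^{-\alpha}$, and that $T(\beta_i)/k_n\to(1-c)p_i$. This establishes, for the present model, the underestimation conjectured in the introductory example of BFH.

(c) Neither type of criterion dominates. If $a_n\to\infty$ slowly and $d=O(t_n)$, only the Bayesian criteria are consistent. If $a_n\to0$ and $b_n\to\infty$ slowly, only the other three are.

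## 5. Conclusion

When $\hat s_n/s^*\to\infty$, consistency of the AIC and the MSEIC is completely described by (P$_2$), for any admissible number of candidates. The QAIC and the Bayesian criteria have sharp thresholds under assumptions much weaker than Assumption T.

Three cases are not settled here. The first is the critical window in Theorems 3.1 and 3.6(c). The second is the BIC without (B2). The third concerns the QAIC and the BIC when $q_n$ is proportional to $\hat s_n$ and the mean bias count exceeds the stated logarithmic bounds. By Remark 3.2(b), the threshold conditions are then no longer sufficient.

## Appendix A. Proofs

We drop the index $n$ and write $r=\hat s_n$. Thus $\mu$ means $\mu_n$, except in Section A.6. Under (H1), $N\to\infty$ and $N/r\to1$ in probability. On $\{L\ge M\ge1\}$ we have
$$r=s^*+N,\qquad T_{s^*}=L,\qquad T_{s^*+1}=M,\qquad m_{s^*}=\mu.$$

### A.1. Auxiliary results

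Let $x\ge a>0$. From $K(x,a)=\int_a^x\log(v/a)\,dv$, Taylor's formula and the concavity of the logarithm, we get
$$\frac{(x-a)^2}{2x}\le K(x,a)\le\frac{(x-a)^2}{2a},\qquad K(x,a)\ge\frac{x-a}2\log\frac xa.\tag{1}$$
The first of these inequalities and $\log v\le v-1$ give, respectively,
$$x\le2a+2K(x,a),\qquad K(a,x)\le\frac{(x-a)^2}x.\tag{2}$$
For $a\le a'\le x$ we have $K(x,a)-K(x,a')=\int_a^{a'}(x-v)v^{-1}dv\le(x-a)\log(a'/a)$. Hence, if $x>a$,
$$K(x,a')\ge K(x,a)\Big(1-\frac{2\log(a'/a)}{\log(x/a)}\Big).\tag{3}$$

The functions $K$ and $J$ are Bregman divergences. They satisfy the standard decomposition (Banerjee et al., 2005), which is verified by expanding both sides:
$$\sum_{j>s}B(T_j,a)=D_B(s)+(r-s)B(m_s,a),\qquad B\in\{K,J\}.\tag{4}$$

For $1\le s<r$ put $\Delta_B(s)=D_B(s-1)-D_B(s)$ and $\tilde m_s=\sum_{j>s}T_j^2/\sum_{j>s}T_j$. Note that $1\le m_s\le m_{s-1}\le T_s$ and $m_s\le\tilde m_s\le T_s$.

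**Lemma A.1.** *For $1\le s<r$ and $B\in\{K,J\}$,*
$$B(T_s,m_{s-1})\le\Delta_B(s)\le B(T_s,m_s).\tag{5}$$
*Moreover,*
$$\max\Big\{\Big(\frac{T_s}{m_{s-1}}-1\Big)^2,\ \frac{(T_s-\tilde m_s)^2}{2T_s}\Big\}\le\Delta_\chi(s)\le(T_s-1)^2.\tag{6}$$

*Proof.* By (4), the sum $\sum_{j>s}B(T_j,a)$ is minimal at $a=m_s$. Comparing with $a=m_{s-1}$ gives the lower bound in (5). The same argument for $s-1$, comparing with $a=m_s$, gives the upper bound.

Next, $D_\chi(s)=\sum_{j>s}T_j^2/m_s-\sum_{j>s}T_j$ and $(r-s)(m_{s-1}-m_s)=T_s-m_{s-1}$. Therefore
$$\Delta_\chi(s)=\frac{T_s^2}{m_{s-1}}-T_s-(r-s)\tilde m_s\frac{m_{s-1}-m_s}{m_{s-1}}=\frac{(T_s-m_{s-1})(T_s-\tilde m_s)}{m_{s-1}}.$$
This gives the upper bound in (6). Since $T_j\ge1$,
$$T_s-\tilde m_s=\frac{\sum_{j>s}T_j(T_s-T_j)}{(r-s)m_s}\ge\frac{T_s}{m_s}-1\ge\frac{T_s}{m_{s-1}}-1,$$
which gives the first lower bound. The second follows from $T_s-m_{s-1}\ge(T_s-m_s)/2\ge(T_s-\tilde m_s)/2$ and $m_{s-1}\le T_s$. ∎

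We also use two published facts.

First, multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). So for each $j$ the indicators $\mathbf 1\{T(\beta)\ge j\}$ are pairwise nonpositively correlated, and any sum $H$ of distinct such indicators satisfies
$$\operatorname{Var}H\le\mathbb EH.\tag{7}$$

Second, for $a>0$ and integers $a<j<k$, the theorem of Zubkov and Serov (2013) gives
$$\mathbb P({\rm Bin}(k,a/k)\ge j)\ge1-\Phi\Big(\sqrt{2K(j,a)+2K(k-j,k-a)}\Big),\tag{8}$$
where $\Phi$ is the standard normal distribution function.

### A.2. Proof of Theorem 2.2

By Markov's inequality, $\mathbb E[N\mid\mathcal F_n]\to\infty$ in probability. It therefore suffices to show that the two probabilities tend to zero uniformly over multinomial laws as $\nu=\mathbb EN\to\infty$. Equivalently, we may consider an arbitrary sequence of deterministic intensities with $\nu\to\infty$. Then $\nu\le k$, and $N/\nu\to1$ in probability by (7). Denote the events in (a) and (b) by $\mathcal E$ and $\mathcal E'$.

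Put $\delta=\varepsilon/3$. At least $\nu$ directions outside $\mathcal S$ have positive intensity. Let $A$ consist of the $\lceil\nu^{1-\delta}\rceil$ of them with the largest intensities, and let $a>0$ be the smallest intensity in $A$. Passing to subsequences, we may assume that $a\to0$ or that $a\ge a_0$ for a constant $a_0>0$.

**Step 1. An upper bound for $\mu$.** A binomial variable $T$ with mean $\lambda\le a$ satisfies
$$\mathbb E(T-1-a)_+\le\sqrt a\ \mathbb P(T\ge1).$$
Indeed, $\mathbb P(T\ge1)\ge\min(\lambda,1)/2$. If $\lambda\le1$, the left side is at most $\mathbb E\binom T2\le\lambda^2/2\le\sqrt a\,\lambda/2$. If $\lambda>1$, it is at most $\mathbb E(T-\lambda)_+\le\sqrt\lambda/2$.

It follows that
$$Y:=\sum_{\beta\notin\mathcal S\cup A}(T(\beta)-1-a)_+=O_{\mathbb P}(\sqrt a\,\nu).$$
Averaging over the bias directions gives
$$\mu\le1+a+\frac{|A|}N(M-a)_++O_{\mathbb P}(\sqrt a).\tag{9}$$

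On $\mathcal E\cup\mathcal E'$ we have $M\le4\mu\log N$ as soon as $N\ge3$, by (2). Since $|A|\log N/N\to0$ in probability, (9) implies
$$\mu\le(1+o_{\mathbb P}(1))\big(1+a+O_{\mathbb P}(\sqrt a)\big)\quad\text{on }\mathcal E\cup\mathcal E'.\tag{10}$$
If $a\to0$, this proves both assertions. From now on let $a\ge a_0$.

**Step 2. A lower bound for $M$.** Let $y>a$ solve $K(y,a)=(1-2\delta)\log\nu$, and put $j=\lceil y\rceil$. By (2) and $a\le k/|A|$,
$$j\le2a+2\log\nu+1=o(k).$$
Hence $0\le K(j,a)-K(y,a)\le\log(j/a)=O(\log\log\nu)$. By (1) and (2),
$$K(k-j,k-a)\le\frac{(j-a)^2}{k-a}\le\frac{2j}{k-a}K(j,a)=o(\log\nu).$$

Binomial tails increase with the mean. So (8) yields $\mathbb P(T(\beta)\ge j)\ge\nu^{-1+2\delta+o(1)}$ uniformly in $\beta\in A$. The expected number of $\beta\in A$ with $T(\beta)\ge j$ thus diverges, and (7) shows that $M\ge y$ whp. With $w=M/a-1$, we conclude from (1) that whp $w>0$ and
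$$aw^2/2\ge K(M,a)\ge(1-2\delta)\log\nu.\tag{11}$$

**Step 3. Proof of (a).** Let $z=(\mu/a-1)_+$. By (9) and (11),
$$z\le O_{\mathbb P}(a^{-1/2})+w|A|/N=o_{\mathbb P}(w).$$
By (10), $z=O_{\mathbb P}(1)$ on $\mathcal E$.

For constants $C,C'>0$, the inequalities $z\le C$ and $w\ge C'z$ imply, by concavity, that $\log(1+w)\ge(z/C)\log(1+CC')$. Hence
$$\frac{\log(1+z)}{\log(1+w)}\le\frac C{\log(1+CC')}.$$
As $C'$ is arbitrary, this ratio is $o_{\mathbb P}(1)$ on $\mathcal E$.

Apply (3) if $\mu>a$, and the monotonicity of $K(M,\cdot)$ on $(0,M]$ otherwise. With (11), this gives $K(M,\mu)\ge(1-2\delta-o_{\mathbb P}(1))\log N$ on $\mathcal E$. Since $2\delta<\varepsilon$, we get $\mathbb P(\mathcal E)\to0$.

**Step 4. Proof of (b).** On $\mathcal E'$ we have $(N/6-|A|)(M-4\sqrt M-1-a)_+\le Y$. Therefore
$$M-a\le4\sqrt M+1+O_{\mathbb P}(\sqrt a).$$
Since $M\ge a\ge a_0$ whp, dividing by $\sqrt M+\sqrt a$ gives $\sqrt M-\sqrt a=O_{\mathbb P}(1)$. Thus $aw^2=O_{\mathbb P}(1)$ on $\mathcal E'$. By (11), $\mathbb P(\mathcal E')\to0$. ∎

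### A.3. Proof of Lemma 2.3

Condition on $\mathcal F_n$, and draw an infinite i.i.d. sequence of directions with probabilities $\lambda(\beta)/k$. Let $\sigma$ be the first time at which some direction outside $\mathcal S$ has appeared $h+1$ times. Let $\sigma'$ be the first time at which all directions in $\mathcal S$ have appeared at least $h+1$ times.

The conditional probability of $\mathcal A(h)$ is $\mathbb P(\sigma'\le k<\sigma)$. If $k'$ is an independent Poisson($k$) variable, the counts after $k'$ draws are independent Poisson variables. So $\Pi(h)=\mathbb P(\sigma'\le k'<\sigma)$. By Chebyshev's inequality, the two probabilities differ by at most
$$k^{-1/3}+\sum_{|j-k|\le k^{2/3}}\big(\mathbb P(\sigma=j)+\mathbb P(\sigma'=j)\big).$$

If $\sigma=j$, then exactly one direction outside $\mathcal S$ has count $h+1$ after $j$ draws, and the last draw is this direction. By exchangeability, $\mathbb P(\sigma=j)\le(h+1)/j$.

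For $\beta\in\mathcal S$, let $G_\beta$ be the event that after $j-1$ draws $\beta$ has count $h$ and all other elements of $\mathcal S$ have larger counts. These events are disjoint, and
$$\mathbb P(\sigma'=j)=\sum_{\beta\in\mathcal S}\frac{\lambda(\beta)}k\mathbb P(G_\beta).$$
The terms with $\lambda(\beta)\le4\log k$ sum to at most $4\log k/k$. In the other terms,
$$\mathbb P(G_\beta)\le\mathbb P\big({\rm Bin}(j-1,4\log k/k)\le h\big)\le1/k$$
for large $k$, so they sum to at most $1/k$. This proves the error bound.

Finally, $\mathbb E\,\Pi(h)\to1$ if and only if $\Pi(h)\to1$ in probability. A product of numbers in $[0,1]$ tends to one if and only if the sum of their complements tends to zero. The equivalence with (P$_h$) now follows from $1-F_h(\lambda)\asymp\min(1,\lambda^{h+1})$ and $F_h(\lambda)\asymp(1+\lambda)^he^{-\lambda}$. ∎

### A.4. Proof of Theorem 3.1

Write ${\rm BIC}(s)/2=D_K(s)+P(s)$. For BICL, $P(s)=s(\ell-\frac12\log2\pi)$. For BICU, $P$ has the additional increasing term $\frac s2\log\frac r{r-s}$. For $s\le r/2$ the derivative of this term is at most $(1+\log2)/2<\frac12\log2\pi<1$. In both cases, therefore,
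$$P(s)-P(s-1)\ge\ell-1\quad(1\le s<r),\qquad P(s)-P(s-1)\le\ell\quad(1\le s\le r/2).\tag{12}$$
By (H1) we may assume $s^*+1\le r/2$.

(a) On $\mathcal C^{\rm BIC}$, compare $s^*$ with $s^*\pm1$. By (5) and (12),
$$K(M,\mu)\le\Delta_K(s^*+1)<\ell,\qquad K(L,\mu)\ge\Delta_K(s^*)>\ell-1.$$
The assertion follows because $\ell\to\infty$.

(b) We work on $\mathcal B(\varepsilon)$. All bounds below are uniform in $s$.

**Case 1: $1\le s\le s^*$.** We show that $\Delta_K(s)>\ell$ whp, so that the BIC decreases strictly up to $s^*$. With $\theta=s^*/r=o_{\mathbb P}(1)$,
$$m_{s-1}\le\mu+\frac{s^*-s+1}{r-s+1}(T_s-\mu)\le\mu+\theta(T_s-\mu).\tag{13}$$
Let $f(v)=K(v,\mu+\theta(v-\mu))$ for $v\ge\mu$. This function is convex because $K$ is jointly convex. It is nonnegative and vanishes at $\mu$, so it is nondecreasing. By (5) and (13), $\Delta_K(s)\ge f(T_s)\ge f(L)$.

If $L\ge2\mu+3\log k$, then (1) gives, whp,
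$$f(L)\ge(1-\theta)^2\frac{(L-\mu)^2}{2L}\ge\frac32(1-\theta)^2\log k>\ell.$$

Otherwise, by (B2), we may assume $\theta\le1/\log k$. Let $y\in(\mu,L]$ solve $K(y,\mu)=(1+\varepsilon)\ell$. By (2), $x=y/\mu\le2+4\log k$. Since $(x-1)/\log x$ is increasing, (3) yields
$$f(L)\ge f(y)\ge(1+\varepsilon)\ell\Big(1-\frac{2\theta(x-1)}{\log x}\Big)\ge(1+\varepsilon)\ell\Big(1-O\Big(\frac1{\log\log k}\Big)\Big).$$
This exceeds $\ell$ for large $k$.

**Case 2: $s=s^*+j<q_n$ with $j\ge1$.** Now let $y\ge M$ solve $K(y,\mu)=(1-\varepsilon)\ell$, and put $x=y/\mu>1$. Since $K(x,1)=(1-\varepsilon)\ell/\mu$, (B1) gives
$$\max(x,N/q_n)\overset{\mathbb P}{\longrightarrow}\infty.\tag{14}$$

For $s^*<i\le s$ we have $m_s\le T_i\le y$. By convexity, $K(T_i,\mu)\le K(y,\mu)+K(m_s,\mu)$. With (4) we obtain
$$D_K(s^*)-D_K(s)=\sum_{i=s^*+1}^sK(T_i,\mu)+(N-j)K(m_s,\mu)\le jK(y,\mu)+NK(m_s,\mu).$$

Put $\delta=1-m_s/\mu\in[0,1)$. The identity $N(\mu-m_s)=\sum_{i=s^*+1}^s(T_i-m_s)$ gives $N\delta\le j(x-1+\delta)$. By (14), whp $x\ge2$ or $q_n\le N/2$. In either case $\delta\le x-1$, and hence $N\delta\le2j(x-1)$.

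Let $\eta=2q_n/N$. By (2),
$$NK(m_s,\mu)\le N\mu\delta^2\le2j(y-\mu)\min\{1,\eta(x-1)\}.$$
Using (1) and the monotonicity of $(x-1)/\log x$, we get
$$\frac{NK(m_s,\mu)}{jK(y,\mu)}\le\frac{4\min\{1,\eta(x-1)\}}{\log x}\le\frac4{\log\max(x,1+1/\eta)}.$$
The right side does not depend on $j$ and is $o_{\mathbb P}(1)$ by (14). So whp, for all $j$,
$$D_K(s^*)-D_K(s)\le j(1-\varepsilon+o_{\mathbb P}(1))\ell<j(\ell-1)\le P(s)-P(s^*).$$

(c) Here (B1) holds, and $K(v\tau,\mu)/\ell\to v$ in probability for each fixed $v>0$. Since $K(\cdot,\mu)$ increases on $[\mu,\infty)$, the assertion follows from (a) and (b) with $\varepsilon/2$. ∎

### A.5. Proofs of Proposition 3.3 and Theorems 3.4, 3.6 and 3.8

*Proof of Proposition 3.3.* If $T_s\le2$, Lemma A.1 gives $\Delta_K(s)\le K(2,1)<1$ and $\Delta_\chi(s)\le1<2$. If $T_s\le3$, it gives $\Delta_J(s)\le J(3,1)<1$.

If $T_s\ge2$, then at least 95% of $T_s,\dots,T_r$ equal $1$. Hence $m_{s-1}\le1+(T_s-1)/20$. For $T_s\ge3$ this gives $x:=T_s/m_{s-1}\ge30/11$, and therefore
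$$\Delta_K(s)\ge T_s\Big(\log x-1+\frac1x\Big)\ge3\Big(\log\frac{30}{11}-\frac{19}{30}\Big)>1,\qquad \Delta_\chi(s)\ge\Big(\frac{19}{11}\Big)^2>2.$$
For $T_s\ge4$ it gives $x\ge80/23>x_*$, so $\Delta_J(s)>1$. ∎

*A common reduction.* Let $\mathcal G=\{\mu\le1.02,\ s^*\le0.02r\}$. On $\mathcal G$, at most $s^*+(\mu-1)N\le0.04r$ counts exceed $1$. So Proposition 3.3 applies. By (H2), the values $s^*\pm1$ are candidates whp. It follows that
$$\mathcal C^{\rm IC}\cap\mathcal G\simeq\mathcal A(h)\cap\mathcal G,$$
with $h=2$ for the AIC and the MSEIC, and $h=3$ for the QAIC.

On $\mathcal A(h)$ we have $K(M,\mu)\le K(3,1)$. Theorem 2.2(a) and (H1) give $\mathcal A(h)\preceq\mathcal G$, and hence $\mathcal A(h)\preceq\mathcal C^{\rm IC}$. For the converse it suffices to prove $\mathcal C^{\rm IC}\preceq\mathcal G$. The statements about probabilities and consistency then follow from Lemma 2.3.

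*Proof of Theorem 3.4.* On $\mathcal C^{\rm AIC}$, (5) gives $K(M,\mu)\le\Delta_K(s^*+1)<1$. By Theorem 2.2(a), $\mathcal C^{\rm AIC}\preceq\mathcal G$. ∎

*Proof of Theorem 3.6.* (a) The first relation was shown above. On $\mathcal C^{\rm QAIC}$, (5) gives
$$J(M,\mu)\le\Delta_J(s^*+1)<1<\Delta_J(s^*)\le J(L,\mu).$$
Since $L\ge M\ge\mu$, this means $M<x_*\mu<L$.

(b) By (a), on $\mathcal C^{\rm QAIC}$ we have whp
$$K(M,\mu)\le\mu K(x_*,1)\le(\kappa/\kappa_*)\log r.$$
Theorem 2.2(a) with a sufficiently small $\varepsilon$ gives $\mathcal C^{\rm QAIC}\preceq\mathcal G$.

(c) We work on the stated event. For $1\le s\le s^*$, (13) gives
$$m_{s-1}/T_s\le(x_*+\varepsilon)^{-1}+\theta<1/x_*\quad\text{whp},$$
so $\Delta_J(s)>1$. For $s^*<s<q_n$ we have $m_s\ge\mu-q_nM/N\ge\mu(1-x_*q_n/N)$. Hence $T_s/m_s<x_*$ whp, so $\Delta_J(s)<1$. Both bounds are uniform in $s$. ∎

*Proof of Theorem 3.8.* On $\mathcal C^{\rm MSEIC}$ we have $\Delta_\chi(s^*+1)<2$. By (6),
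$$M\le3\mu\qquad\text{and}\qquad M-\tilde m_{s^*+1}\le2\sqrt M.$$
Give each index $j>s^*+1$ the weight $T_j$. The weighted mean of $M-T_j$ is then at most $2\sqrt M$. By Markov's inequality, the indices with $T_j\ge M-4\sqrt M$ carry at least half of the total weight $N\mu-M$.

Each weight is at most $M$. Counting also the index $s^*+1$, we get
$$N'\ge1+\frac{N\mu-M}{2M}\ge\frac N6.$$
Theorem 2.2(b) gives $\mathcal C^{\rm MSEIC}\preceq\mathcal G$. ∎

### A.6. Proof of Corollary 3.9

Here $\mu$ is the limit in (T3). We have $\mu_n\to\mu$ in probability, $L_n/k_n$ has a positive limit, and Assumption H, (B1) and (B2) hold.

If $\mu>1$, Theorem 2.2(a) gives $K(M_n,\mu_n)\ge(1-o_{\mathbb P}(1))\log N_n$. In particular $M_n\to\infty$, so Theorems 3.4, 3.6(b) and 3.8 give the first part of (b). If also $c>0$, then $\log N_n\sim\log k_n$, whereas $\ell_n\sim\frac12\log k_n$ for BICL. Theorem 3.1(a) completes the proof of (b).

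Under (T4), $M_n$ is bounded in probability, so $\mu=1$. Since $M_n$ is an integer, $q\in\mathbb N$ and $M_n=q$ whp. Part (a) now follows from Theorems 3.1(c), 3.4, 3.6(b) and 3.8. ∎

### A.7. Proof of Theorem 4.1

Write $t=t_n$ and $V=\xi_1+\dots+\xi_d$. Let $\xi_{(1)}>\dots>\xi_{(d)}$ be the ordered noise variables, and put $\xi_{(d+1)}=0$. The assumptions imply $\log n=o(\min(d,t))$ and $d=o(n^{2/\alpha})$. Below, $c'$ and $C$ denote positive constants.

**Step 1. The threshold.** The noise variables are subexponential, and $d\min_jE_j$ is standard exponential. By Bernstein's inequality and a union bound, there is a sequence $\eta_n\to0$ such that the event
$$G=\Big\{|V-\mathbb EV|\le\min(\eta_nt,\mathbb EV/2),\quad d_0\xi_{(1)}\le\eta_nt,\quad (d+d_0)\xi_{(d)}\le\eta_nt\Big\}$$
satisfies $\mathbb P(G^c)=o(n^{-C})$ for every $C$.

Since $\|X^{(n)}\|=R+V$, it follows that $\mathbb P(\|X^{(n)}\|>u)\sim x^{-\alpha}k/n$ whenever $(u-\mathbb EV)/t\to x>0$. Concentration of the binomial number of exceedances gives $(U_n-\mathbb EV)/t\to1$ in probability.

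We may therefore condition on $U_n=u$ for an arbitrary deterministic sequence with $u-\mathbb EV\sim t$. Then, uniformly in $\beta$,
$$\lambda(\beta)=(1+o(1))\,n\,\mathbb P\big(\|X^{(n)}\|>u,\ \pi(X^{(n)}/u)\in C_\beta\big).$$
The total contribution of $G^c$ to the intensities is smaller than any power of $n$. It is negligible below, because $a_n$ and $b_n$ are bounded below by a power of $n$.

**Step 2. The intensities.** If $\|x\|>u$, then $\pi(x/u)_l=(x_l-\vartheta)_+/u$, where $\vartheta>0$ solves $\sum_l(x_l-\vartheta)_+=u$ (Duchi et al., 2008). Thus coordinate $l$ is in the support if and only if $\sum_{l'}(x_{l'}-x_l)_+<u$.

On $G\cap\{I=i,\ \|X^{(n)}\|>u\}$ we have $R>u-V\sim t$, so the coordinates in $\beta_i$ are the largest ones. The direction therefore consists of $\beta_i$ and the $Z$ largest noise coordinates, for some $0\le Z\le d$. Define
$$A_j=\sum_{l<j}(\xi_{(l)}-\xi_{(j)})-|\beta_i|\xi_{(j)},\qquad1\le j\le d+1.$$
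For $j\le d$ we have $Z\ge j$ if and only if $R+A_j<u$. Moreover, $A_{d+1}=V$.

Hence on $G\cap\{I=i\}$, for $1\le j\le d$, the event $\{\|X^{(n)}\|>u,\ Z=j\}$ equals $\{u-A_{j+1}<R<u-A_j\}$ almost surely. This interval has length
$$A_{j+1}-A_j=(j+|\beta_i|)(\xi_{(j)}-\xi_{(j+1)}).$$
The corresponding exponential spacing has mean $1/j$, and $g$ is Lipschitz. So the expected length is at most $C$. For $j=d$ it tends to $\gamma$ by dominated convergence, also after restriction to $G$.

On $G$, the density of $R$ is at most $(1+o(1))\alpha t^{-\alpha-1}$ on all these intervals. It is uniformly equivalent to $\alpha t^{-\alpha-1}$ on the interval for $j=d$. Finally, $Z=0$ corresponds to $R\ge u+|\beta_i|\xi_{(1)}\sim t+\mathbb EV$.

Let $\beta_i^+$ be the union of $\beta_i$ and all noise coordinates. Using $nt^{-\alpha}=k$ and the exchangeability of the noise, we obtain
$$\lambda(\beta_i)\sim p_ib_n,\qquad\lambda(\beta_i^+)\sim p_ia_n,\qquad\lambda(\beta_i\cup F)\le Ca_n\binom d{|F|}^{-1}\tag{15}$$
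for every nonempty set $F$ of noise coordinates. The last bound holds up to the contribution of $G^c$. No other directions occur on $G$.

**Step 3. The mean bias count.** Let $W=N\mu$, which is binomial. On $G$, the event $u-V<R<u$ implies $Z\ge1$, and $V\ge d\,\mathbb E\xi_1/2$. Hence
$$\mathbb EW\ge c'a_n\min(d,t)\to\infty.$$
A binomial variable $T$ with mean $\lambda$ satisfies $\mathbb E(T-1)_+\le\min(\lambda,\lambda^2)$. By (15), $\binom dj\ge2^{\min(j,d-j)}$ and $a_n=O(n)$,
$$\mathbb E(W-N)\le Ca_n\sum_{j=1}^d\min\Big\{1,Ca_n\binom dj^{-1}\Big\}+o(1)=O(a_n\log n)+o(1)=o(\mathbb EW).$$
Thus $N/\mathbb EW\to1$ and $\mu\to1$ in probability. This proves (H1) and (B1).

Condition (B2) holds as well. If $d\le t$, then $b_n$, and hence $L$, is of order $k$. If $d>t$, then $N$ is of order $k$.

**Step 4. The criteria.** Passing to subsequences, we may assume $a_n/\log k\to\infty$ or $a_n=O(\log k)$. In the first case $M/\log k\to\infty$ in probability by (15). By Section 3, all five success probabilities tend to zero, in agreement with (a) and (b).

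In the second case, the squared intensities of all directions other than the $\beta_i$ and $\beta_i^+$ sum to at most
$$Ca_n^2\sum_{j=1}^{d-1}\binom dj^{-1}+o(1)=O(a_n^2/d)+o(1)=o(1).$$
So whp none of these directions is observed twice, and together they contribute a factor $1-o(1)$ to $\Pi(h)$.

The formula in (a) now follows from (15) and Theorems 3.4, 3.6(b) and 3.8. Its right side tends to one if and only if $a_n\to0$ and $b_n\to\infty$. These are the stated conditions on $k_n$ and $d$.

For (b), concentration of the counts of the finitely many $\beta_i$ and $\beta_i^+$ gives
$$M=(1+o_{\mathbb P}(1))p_1a_n+o_{\mathbb P}(\bar\tau_n),\qquad L=(1+o_{\mathbb P}(1))p_{s^*}b_n+o_{\mathbb P}(\bar\tau_n),$$
and $\log T_1=\log(1+b_n)+o_{\mathbb P}(\log k)$. Hence $\tau_n/\bar\tau_n\to1$ in probability, and Theorem 3.1(c) completes the proof. ∎

## References

Bai, Z., Choi, K. P. and Fujikoshi, Y. (2018). Consistency of AIC and BIC in estimating the number of significant components in high-dimensional principal component analysis. *Ann. Statist.* **46**, 1050–1076.

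Banerjee, A., Merugu, S., Dhillon, I. S. and Ghosh, J. (2005). Clustering with Bregman divergences. *J. Mach. Learn. Res.* **6**, 1705–1749.

Butsch, L. and Fasen-Hartmann, V. (2025a). Information criteria for the number of directions of extremes in high-dimensional data. arXiv:2409.10174.

Butsch, L. and Fasen-Hartmann, V. (2025b). Estimation of the number of principal components in high-dimensional multivariate extremes. arXiv:2505.22437.

Butsch, L. and Fasen-Hartmann, V. (2026). Statistical inference for extremal directions in high-dimensional spaces. arXiv:2603.26618.

Camarri, M. and Pitman, J. (2000). Limit distributions and random trees derived from the birthday problem with unequal probabilities. *Electron. J. Probab.* **5**.

Duchi, J., Shalev-Shwartz, S., Singer, Y. and Chandra, T. (2008). Efficient projections onto the $\ell_1$-ball for learning in high dimensions. *Proc. 25th ICML*, 272–279.

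Gnedin, A., Hansen, B. and Pitman, J. (2007). Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. *Probab. Surv.* **4**, 146–171.

Goix, N., Sabourin, A. and Clémençon, S. (2017). Sparse representation of multivariate extremes with applications to anomaly detection. *J. Multivariate Anal.* **161**, 12–31.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* **11**, 286–295.

Kolchin, V. F., Sevast'yanov, B. A. and Chistyakov, V. P. (1978). *Random Allocations*. Winston, Washington.

Meyer, N. and Wintenberger, O. (2021). Sparse regular variation. *Adv. in Appl. Probab.* **53**, 1115–1148.

Meyer, N. and Wintenberger, O. (2023). Multivariate sparse clustering for extremes. *J. Amer. Statist. Assoc.*

Simpson, E. S., Wadsworth, J. L. and Tawn, J. A. (2020). Determining the dependence structure of multivariate extremes. *Biometrika* **107**, 513–532.

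Zubkov, A. M. and Serov, A. A. (2013). A complete proof of universal inequalities for the distribution function of the binomial law. *Theory Probab. Appl.* **57**, 539–544. arXiv:1207.3838.
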